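# A short analysis of the optimal contention resolution scheme for uniform matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A contention resolution scheme (CR scheme) turns a randomly rounded set into a feasible one by discarding elements. It is $c$-balanced if each element, given that it was rounded in, survives with probability at least $c$.

For the uniform matroid of rank $k$ on $n$ elements, with $1\le k\le n-1$, Kashaev and Santiago gave an explicit monotone scheme with the optimal balancedness
$$1-\binom nk\Big(1-\frac kn\Big)^{n+1-k}\Big(\frac kn\Big)^k .$$
Their analysis finds the critical points of a polynomial and then treats the boundary of a cube by induction.

We give a shorter, self-contained proof for the same scheme and the same constant, on the whole matroid polytope. Conditioning on all elements but one bounds the probability of discarding an element by a covariance divided by $k$. The same conditioning shows that, in a suitable order, the coordinates can be reset to $k/n$ without decreasing this covariance. The proof uses no calculus and no external inequality, and optimality follows with no further computation.

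## 1 Introduction

### 1.1 Contention resolution schemes

Many algorithms for constrained submodular maximization solve a relaxation and then round the fractional solution. Chekuri, Vondrák and Zenklusen [3] introduced contention resolution schemes for the rounding step.

Let $N=\{1,\dots,n\}$, let $\mathcal I\subseteq 2^N$ be a down-closed family, and let $P_{\mathcal I}$ be the convex hull of the characteristic vectors of its members. For a vector $x$ with entries in $[0,1]$, the random set $R(x)$ contains each index $i$ independently with probability $x_i$.

**Definition 1.1** ([3]). A *CR scheme* $\pi$ assigns to every $x\in P_{\mathcal I}$ and $A\subseteq\operatorname{supp}(x)$ a random subset $\pi_x(A)\subseteq A$ that belongs to $\mathcal I$.

- It is *$c$-balanced* if $\mathbb P[e\in\pi_x(R(x))\mid e\in R(x)]\ge c$ for all $x\in P_{\mathcal I}$ and $e\in\operatorname{supp}(x)$.
- It is *monotone* if $\mathbb P[e\in\pi_x(A)]\ge\mathbb P[e\in\pi_x(B)]$ for all $x\in P_{\mathcal I}$ and $e\in A\subseteq B\subseteq\operatorname{supp}(x)$.

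We write $x(A)=\sum_{i\in A}x_i$ and, for nonempty $A$, $\bar x(A)=x(A)/|A|$. Braces around singletons are omitted.

### 1.2 Uniform matroids

Throughout, $1\le k\le n-1$. In the uniform matroid $U_n^k$, a set is independent when it has at most $k$ elements, and
$$P_{\mathcal I}=\{x\in[0,1]^N : x(N)\le k\}.$$
We put
$$p:=\frac kn,\qquad c(k,n):=1-\binom nk p^k(1-p)^{n+1-k}.$$

### 1.3 An introductory example

Take $n=3$ and $k=2$. The scheme studied below discards element $3$ only when all three elements are present, and then with probability $\frac13\big(1+x_3-\frac{x_1+x_2}{2}\big)$. Introduce the slack $s=2-x_1-x_2$. Since $x_3\le s$, this probability is at most $s/2$. So element $3$, given that it is present, is discarded with probability at most
$$\tfrac12\,x_1x_2\,s\le\tfrac12\big(\tfrac23\big)^3=\tfrac4{27}=1-c(2,3),$$
by the arithmetic-geometric mean inequality.

For general $k$ and $n$ the bound is no longer a product. However, as a function of any one coordinate, it is still a constant plus a nonnegative multiple of that coordinate times the slack. This is enough to run a textbook proof of the arithmetic-geometric mean inequality.

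### 1.4 Known results and our contributions

Feige and Vondrák [4] gave an optimal scheme for rank one. The theorem for general rank is the main result of the thesis [1, Theorem 3.1] and appears in the paper of Kashaev and Santiago [2, Theorem 2.1].

The limiting constant $1-e^{-k}k^k/k!$, which is smaller than $c(k,n)$, can be reached in other ways. One is to combine Yan's correlation gap bound [5] with the duality argument of [3]. Another is to use the random-order schemes of Arnosti and Ma [6] or of Dughmi, Livanos and Nuti [7]. These routes concern other schemes.

The simplest earlier proof of the full theorem that we know is the one in [2]. It sums over $k$-subsets and reindexes to reduce the problem to maximizing a polynomial $h$ on a cube. It then proves a recursion for $h$ in $k$, computes the gradient, and finds the interior critical point. The boundary is handled by induction on $n$, using two inequalities between the optimal constants for different parameters. The thesis [1] also computes a Hessian. In both texts, optimality needs a separate calculation of an expected rank.

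We keep from [1, 2] the scheme, the polynomial $h$, and the plan of first eliminating one variable and then maximizing $h$. Our contribution is a short proof of each stage. We treat $h$ as a covariance, so that the first stage follows from one conditional expectation. The second stage consists of at most $n-1$ explicit coordinate changes. The recursion, the derivatives, the boundary analysis, the comparison of constants and the rank calculation are no longer needed.

Several ingredients have earlier sources, although everything we use is proved below.

- The exchange rule in the proof of Lemma 2.1 is used in [7, Section 3.3] to implement the rank-one scheme of [4]. For general $k$, [7] studies the variant whose exchange probability is multiplied by $k/(2k+1)$.
- The sum in (2.5) has the form of the allocation rule of [4], and it occurs in expanded form in [1, (3.12)].
- Identity (2.3) is the standard pivotality calculation behind the Margulis–Russo formula.
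- Identity (2.6) is an integrated form of the derivative formula [1, (3.29)].
- Resetting one variable at a time to the mean is a classical proof of the arithmetic-geometric mean inequality [8, Chapter II]. Extremality of equal probabilities for Bernoulli sums goes back to Hoeffding [9].
- The arguments for monotonicity and for partition matroids are those of [1], included for completeness.

## 2 The optimal monotone contention resolution scheme for uniform matroids

### 2.1 The CR scheme for $U_n^k$

**Algorithm 2.1** ([1, Algorithm 3.1], [2]). Let $x\in P_{\mathcal I}$ and $A\subseteq N$. If $|A|\le k$, return $A$. Otherwise return a $k$-subset $B\subseteq A$, drawn with probability
$$q_A(B)=\binom{|A|}{k}^{-1}\big(1+\bar x(A\setminus B)-\bar x(B)\big).$$

**Lemma 2.1.** *If $|A|>k$, then $q_A$ is a probability distribution, and for every $e\in A$,*
$$\mathbb P[e\in\pi_x(A)]=\frac{k-x_e+\bar x(A\setminus e)}{|A|}.\tag{2.1}$$

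*Proof.* Order $A$ uniformly at random. If $u$ is the element in position $k$, exchange it with its successor with probability $x_u$. Output the first $k$ elements.

A given ordering with $u,v$ in positions $k,k+1$ is the final one with probability $(1-x_u+x_v)/|A|!$. Summing over the $k!\,(|A|-k)!$ orderings whose first $k$ elements form $B$ gives $q_A(B)$. So $q_A$ is the distribution of the output.

The element $e$ starts in the first $k$ positions with probability $k/|A|$. The exchange moves it out of them with probability $x_e/|A|$, and into them with probability $\bar x(A\setminus e)/|A|$. This gives (2.1). ∎

**Theorem 2.1** ([1, 2]). *For all $1\le k\le n-1$, Algorithm 2.1 is a $c(k,n)$-balanced CR scheme for $U_n^k$.*

### 2.2 Outline of the proof of Theorem 2.1

Fix $e\in N$ and let $S=N\setminus e$. For $y\in[0,1]^S$, let $T=R(y)\subseteq S$ and define
$$h(y):=\mathbb E\Big[\big(|T|-y(S)\big)\,\mathbf 1_{\{|T|\ge k\}}\Big].\tag{2.2}$$
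This is the covariance of $|T|$ and $\mathbf 1_{\{|T|\ge k\}}$. Section 2.3 bounds the probability of discarding $e$ by $h/k$, and Section 2.4 maximizes $h$.

Both sections use the decomposition
$$h(y)=\sum_{i\in S}\mathbb E[Z_i],\qquad Z_i:=\big(\mathbf 1_{\{i\in T\}}-y_i\big)\mathbf 1_{\{|T|\ge k\}},$$
together with the identity
$$\mathbb E[Z_i\mid T\setminus i]=y_i(1-y_i)\,\mathbf 1_{\{|T\setminus i|=k-1\}}.\tag{2.3}$$
To check (2.3), fix $T\setminus i$. If it has $k-1$ elements, then $Z_i=(1-y_i)\mathbf 1_{\{i\in T\}}$. Otherwise the second factor of $Z_i$ is already determined, and the first has mean zero.

### 2.3 Eliminating the variable $x_e$

**Lemma 2.2.** *Let $x\in P_{\mathcal I}$, $y=x|_S$ and $T=R(y)$. Then*
$$\mathbb P[e\notin\pi_x(T\cup e)]\le\frac{h(y)}k,\tag{2.4}$$
*with equality if $x(N)=k$.*

*Proof.* If $|T|<k$, then $e$ is kept. If $|T|\ge k$, then (2.1) and $k-x_e\ge y(S)$ show that, given $T$, it is kept with probability at least
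$$\frac{y(S)+\bar y(T)}{|T|+1}=\frac{y(T)}{|T|}+\frac{y(S\setminus T)}{|T|+1}=\sum_{i\in S}\frac{y_i}{|T\cup i|}.\tag{2.5}$$
In this case we also have $1=\sum_{i\in S}\mathbf 1_{\{i\in T\}}/|T\cup i|$. Subtracting and averaging over $T$ gives
$$\mathbb P[e\notin\pi_x(T\cup e)]\le\sum_{i\in S}\mathbb E\left[\frac{Z_i}{|T\cup i|}\right].$$
In the $i$-th term, condition on $T\setminus i$. This fixes the denominator. By (2.3), the numerator has conditional mean zero unless the denominator equals $k$. We may therefore replace every denominator by $k$, and the sum becomes $h(y)/k$.

The only inequality used was $k-x_e\ge y(S)$, which is tight when $x(N)=k$. ∎

### 2.4 Maximizing $h:[0,1]^S\to\mathbb R$

**Lemma 2.3.** *For every $y\in[0,1]^S$,*
$$h(y)\le h(p,\dots,p)=k\big(1-c(k,n)\big).$$

*Proof.* Let $s=k-y(S)$ be the slack, which need not lie in $[0,1]$. Fix $i\in S$. Given $T\setminus i$, the random variable in (2.2) has mean
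$$\begin{cases}|T\setminus i|-y(S\setminus i)&\text{if }|T\setminus i|\ge k,\\ y_i\,s&\text{if }|T\setminus i|=k-1,\\ 0&\text{otherwise.}\end{cases}$$
Hence
$$h(y)=\alpha_i+\beta_i\,y_i\,s,\tag{2.6}$$
where $\alpha_i$ and $\beta_i=\mathbb P[|T\setminus i|=k-1]\ge0$ do not depend on $y_i$. Resetting $y_i$ to $p$ turns the slack into $s+y_i-p$, so it changes $h$ by
$$\beta_i\big(p(s+y_i-p)-y_is\big)=\beta_i\,(p-y_i)(s-p).$$

Since $(n-1)p=k-p$, we have $\sum_{i\in S}(p-y_i)=s-p$. Thus, unless $y=(p,\dots,p)$, some $i$ with $y_i\ne p$ satisfies $(p-y_i)(s-p)\ge0$. Resetting this coordinate keeps $y$ in the cube and does not decrease $h$. After at most $n-1$ such steps all coordinates equal $p$, which proves the inequality.

Finally, by (2.3),
$$h(p,\dots,p)=(n-1)\,p(1-p)\binom{n-2}{k-1}p^{k-1}(1-p)^{n-1-k}=k\binom nk p^k(1-p)^{n+1-k},$$
because $(n-1)\binom{n-2}{k-1}=k\binom{n-1}{k}=k(1-p)\binom nk$. ∎

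### 2.5 Proof of Theorem 2.1

Let $x\in P_{\mathcal I}$ with $x_e>0$. Given $e\in R(x)$, the set $R(x)$ is distributed as $T\cup e$, where $T=R(x|_S)$. Lemmas 2.2 and 2.3 give
$$\mathbb P[e\notin\pi_x(R(x))\mid e\in R(x)]\le\frac{h(x|_S)}k\le1-c(k,n).\tag{2.7}$$
Since $e$ was arbitrary, the theorem follows. ∎

### 2.6 Optimality

**Theorem 2.2** ([1, 2]). *For $1\le k\le n-1$, every $c$-balanced CR scheme for $U_n^k$ has $c\le c(k,n)$.*

*Proof.* Take $x=(p,\dots,p)$, so that $x(N)=k$. Both inequalities in (2.7) are then equalities, for every $e$. Hence Algorithm 2.1 returns $k\,c(k,n)$ elements in expectation. It always returns a largest independent subset of its input, so no scheme returns more. A $c$-balanced scheme returns at least $c\,x(N)=ck$ elements in expectation, and therefore $c\le c(k,n)$. ∎

*Remark.* If $x\in P_{\mathcal I}$ and $x(N)=k$, then
$$h(x|_S)=\mathbb E\big[(|T|+x_e-k)\mathbf 1_{\{|T|\ge k\}}\big]=\mathbb E\big[\max(|R(x)|-k,0)\big],$$
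which does not depend on $e$. By Lemma 2.2, all elements of $\operatorname{supp}(x)$ then have the same conditional survival probability. The formula also shows that, when the slack lies in $[0,1]$, the inequality of Lemma 2.3 is an instance of Hoeffding's comparison of Bernoulli sums with the binomial distribution [9].

### 2.7 Monotonicity

**Theorem 2.3** ([1, 2]). *For $1\le k\le n-1$, Algorithm 2.1 is monotone.*

*Proof.* It suffices to compare $A$ with $A\cup f$, where $e\in A$ and $f\notin A$. If $|A|\le k$, then $e\in\pi_x(A)$ with probability one. Otherwise (2.1) gives
$$\mathbb P[e\in\pi_x(A)]-\mathbb P[e\in\pi_x(A\cup f)]=\frac{k-x_e-x_f+2\bar x(A\setminus e)}{|A|\,(|A|+1)}.$$
This is nonnegative because $x_e+x_f\le x(N)\le k$. ∎

## 3 The extension to partition matroids

Let $N$ be partitioned into blocks $D_1,\dots,D_m$, and call $A$ independent if $|A\cap D_j|\le d_j$ for all $j$. We assume that the integer capacities satisfy $1\le d_j<|D_j|$, since in any other block nothing needs to be discarded.

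**Corollary 3.1** ([1, 2]). *Under this assumption, running Algorithm 2.1 in each block gives a monotone CR scheme with balancedness $\min_j c(d_j,|D_j|)$. No CR scheme has a larger balancedness.*

*Proof.* Whether an element is kept depends only on its own block, so Theorems 2.1 and 2.3 give balancedness and monotonicity. Any $c$-balanced scheme, restricted to points supported on $D_j$, is a $c$-balanced scheme for the uniform matroid of rank $d_j$ on $D_j$. Theorem 2.2 then gives $c\le c(d_j,|D_j|)$ for every $j$. ∎

## 4 Conclusion and outlook

Both stages of the proof rest on one fact: an element affects the event $|T|\ge k$ only when exactly $k-1$ others are present. In Lemma 2.2 this turns random denominators into the constant $k$. In Lemma 2.3 it reduces the dependence of $h$ on a coordinate to a product of two numbers with a fixed sum.

In a general matroid, whether an element matters depends on which other elements are present, and not only on how many. We do not know whether the argument extends to classes such as laminar matroids.
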